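# Robust Instability Radius for Long Layered Cyclic Networks: The Exact Limit for Low-Pass Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust instability radius (RIR) of an unstable network is the least size of stable agent-wise perturbations that stabilize it. We study rings of $L$ layers, each with a fixed number $m$ of identical, stable, strictly proper agents, under unweighted multiplicative perturbations of arbitrary order. The coupling matrices between layers are identical or i.i.d. They either lie in a compact set of invertible, fully indecomposable matrices or are Gaussian. For agents whose gain peaks at zero frequency, we prove that the RIR converges almost surely as $L\to\infty$ and identify the limit. It is the least amplitude of real gain changes with which every signal, once known, can be attenuated along the open chain. For Gaussian layers, with no condition on the peak frequency, the thresholds for robustness against homogeneous, constant, and general perturbations are set by the largest, the mean, and the smallest Lyapunov exponent, respectively. In particular, there is a whole range of gains in which the network is unstable and its RIR tends to zero.

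**Index Terms.** Robust instability, strong stabilization, cyclic networks, Lyapunov exponents, dominated splitting.

## I. Introduction

Many biological oscillators are rings of regulatory stages, and they keep oscillating because an equilibrium is unstable. The robust instability radius (RIR) measures how much the agents must change before that equilibrium becomes stable. Finding it is a minimum-norm version of the strong stabilization problem [4]. The problem is nonconvex, and the order of the perturbation is unrestricted.

For scalar loops, Hara *et al.* [3] gave conditions under which the small gain bound is exact. Hara, Hori, Iwasaki, Kao and Khong [1] formulated the network problem, derived upper and lower bounds, and solved a rank-one case. They also pointed out that the smallest stabilizing perturbation need not be homogeneous. Their companion paper [2] shows that for an ordinary cycle nothing is lost by taking it homogeneous, and computes the RIR for a class of agents.

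These exact results all reduce the network to one scalar loop. For the cycle, the reduction replaces the agents by their geometric mean. It is no longer available when each stage contains two interacting agents, because the stages then do not commute.

We solve the problem for long rings of such layers. Under Assumption 1 below, the results are the following.

- For agents whose gain peaks at zero frequency, the RIR converges to the threshold of a control problem in $\mathbb R^m$ that involves only real gains (Theorem 1). Neither the number of unstable poles nor the order of the perturbation is restricted.
- For the same agents, heterogeneity gives no advantage in the limit if the layers are nonnegative. For identical symmetric layers with two agents and diagonal entries of opposite signs, the limit has a closed form and can be strictly smaller than the homogeneous one (Proposition 3).
- For Gaussian layers with $m\ge2$, the RIR stays away from zero exactly when even the *smallest* Lyapunov exponent amplifies at the peak gain. Below this threshold, with probability tending to one, vanishingly small changes in $m-1$ agents stabilize the entire network (Theorem 2).

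Several ideas come from earlier work. It is known in dynamical systems that, without a dominated splitting, small constant perturbations of a long matrix product can average its Lyapunov exponents [6], [7]. In particular, Bochi and Morris [7] use the smallest index of domination, as we do. Their perturbations are full matrices. Ours are diagonal, of prescribed size, and dynamic. The new points are that dynamic perturbations reach the last exponent of the leading group instead of its average, and that no stable perturbation does better for low-pass agents. Stabilization by heterogeneous constant parameters is studied from another viewpoint in [14].

Section II sets up the problem, and Section III gives two stability conditions. Section IV states and proves the main theorem. Section V treats explicit cases, and Section VI concludes. The main construction is carried out in the Appendix.

**Notation.** ORHP and CRHP are the open and closed right half planes. $\mathcal{RH}_\infty$ is the set of stable proper real-rational functions, with norm $\|\cdot\|_\infty$. For an $m\times m$ matrix $M$, the singular values are $\sigma_1\ge\dots\ge\sigma_m$, and the eigenvalues $\mu_1,\dots,\mu_m$ are ordered by decreasing modulus. The $j$th exterior power is $\wedge^jM$, so that $\|\wedge^jM\|=\sigma_1\cdots\sigma_j$. We write $p_j(M):=\operatorname{tr}\wedge^jM$ and $x_+:=\max\{x,0\}$. The matrix units are $E_{ab}$. The letters $c$ and $K$ denote positive constants independent of $L$.

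## II. Problem Formulation

### A. Layered Cyclic Networks

Consider $n=mL$ agents arranged in $L$ layers of $m$ agents:
$$
y_k=h(s)\,(I+\Delta_k(s))\,B_k\,y_{k-1},\qquad k=1,\dots,L,\qquad y_0=y_L .
$$
Here $B_k\in\mathbb R^{m\times m}$, and $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_L)$ is diagonal with entries in $\mathcal{RH}_\infty$. This is the multiplicative model of [1] with unit weight. The connectivity matrix $A$ has $B_k$ in block position $(k,k-1)$, modulo $L$. The case $m=1$ is the ordinary cycle.

An invertible matrix is *fully indecomposable* if it maps no coordinate subspace, other than $\{0\}$ and $\mathbb R^m$, onto a coordinate subspace. This holds if it has no zero entries. More generally, it holds if the diagonal entries are nonzero and the graph of the matrix is strongly connected.

**Assumption 1.** The width $m$ is fixed, and $h\in\mathcal{RH}_\infty$ is nonzero and strictly proper. The matrices $B_1,B_2,\dots$ are i.i.d., and one of the following holds.

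- **(C)** Their support $\mathcal B$ is a compact set of invertible, fully indecomposable matrices.
- **(G)** $m\ge2$, and their entries are independent Gaussian variables with mean $0$ and variance $1/m$.

Assumption 1 is in force throughout. Case (C) includes identical layers $B_k=B$, for which all almost sure statements are deterministic.

### B. Robust Instability Analysis Problem

A *word* is a finite list $w=(B_1,\dots,B_N)$ of matrices. For a list $D=(D_1,\dots,D_N)$ of diagonal matrices, put $\|D\|:=\max_k\|D_k\|$ and
$$
M_w(D):=(I+D_N)B_N\cdots(I+D_1)B_1 .
$$
We write $M_L(D)$ when the word consists of the first $L$ layers. The list $D$ is real unless stated otherwise or given as a function of a complex variable.

By [1, Lemma 3], the network is internally stable if and only if $\chi:=\det(I-h(I+\Delta)A)$ has no zero in the CRHP. Block elimination gives
$$
\chi(s)=\det\big(I_m-h(s)^LM_L(\Delta(s))\big)=\sum_{j=0}^m(-h(s)^L)^j\,p_j\big(M_L(\Delta(s))\big).\tag{1}
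$$

The RIR $\rho_*(L)$ is the infimum of $\|\Delta\|_\infty$ over all stabilizing $\Delta$. It is zero if the nominal network is stable. Restricting to homogeneous perturbations $\Delta=\delta I$ defines $\rho_h(L)$, and restricting to constant real diagonal $\Delta$ defines $\rho_c(L)$. Our problem is to find the limit of $\rho_*(L)$.

The Lyapunov exponents of the layers are the almost sure limits
$$
\gamma_j:=\lim_{L\to\infty}L^{-1}\log\sigma_j(M_L(0)).
$$
By the law of large numbers, almost surely $\|M_L(D)\|\le e^{KL}$ for all $L$ and all complex $D$ with $\|D\|\le1$. We use this bound without further comment.

## III. Basic Stability Analysis

### A. A Necessary Condition

The first lemma is the source of all our lower bounds. It does not depend on the order of the perturbation.

**Lemma 1.** *Let $S$ be an unbounded connected open subset of the ORHP, and fix an integer $d\ge1$. For each $L$ in an infinite set, suppose that*
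$$
f_L(s)=\prod_{i=1}^d\big(1-h(s)^L\nu_{i,L}(s)\big)
$$
*is holomorphic and has no zero in $S$, where $|\nu_{i,L}(s)|\le e^{KL}$. Then, along this set,*
$$
\limsup_{L\to\infty}\ |h(s)|\min_i|\nu_{i,L}(s)|^{1/L}\le1\qquad\text{for every }s\in S .
$$

*Proof.* The functions $u_L:=L^{-1}\log|f_L|$ are harmonic and uniformly bounded above. They tend to zero on $\{s\in S:|h(s)|<e^{-K}\}$, an open set that is nonempty because $h$ is strictly proper. By Harnack's inequality, every subsequence has a further subsequence converging locally uniformly to a harmonic function. This limit vanishes on an open set, hence on $S$. Thus $u_L\to0$ on $S$.

If the conclusion failed at $s$, every factor of $f_L(s)$ would grow exponentially along a subsequence. This contradicts $u_L(s)\to0$. ∎

### B. A Sufficient Condition

The second lemma uses one coefficient in (1) to cancel all the later ones.

**Lemma 2.** *Let $2\le\ell\le m$, $c>0$, $\beta\in\mathbb R\setminus\{0\}$ and $T:=\|h\|_\infty^L$. Let $D(\tau)$ be holomorphic near the disc $|\tau|\le c$ and real for real $\tau$. Write $p_j(\tau):=p_j(M_L(D(\tau)))$. Suppose that on this disc $\|D(\tau)\|<\rho'$ and*
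$$
p_j(\tau)=0\quad(1\le j\le\ell-2),\qquad p_{\ell-1}(\tau)=\beta\tau,\qquad \sum_{j=\ell}^mT^{\,j-\ell+1}|p_j(\tau)|<c|\beta| .\tag{2}
$$
*Then some $\Delta$ with $\|\Delta\|_\infty<\rho'$ stabilizes the network. Entries that vanish identically in $D(\tau)$ also vanish in $\Delta$.*

*Proof.* We have
$$
\det\big(I-tM_L(D(\tau))\big)=1+(-t)^{\ell-1}\Big[\beta\tau+\sum_{j=\ell}^m(-t)^{j-\ell+1}p_j(\tau)\Big].
$$
Let $t$ range over a disc slightly larger than $|t|\le T$. By (2) and Rouché's theorem, the bracket has exactly one zero $\tau(t)$ in $|\tau|<c$, and this zero is simple. Hence $\tau(t)$ is holomorphic, and by uniqueness it is real for real $t$. With $\tau=\tau(t)$ the determinant is identically $1$.

Replace $D(\tau(t))$ by a Taylor polynomial $\tilde D(t)$ of high degree. Its coefficients are real. On $|t|\le T$ its norm stays below $\rho'$, and the determinant stays nonzero. By (1), $\Delta(s):=\tilde D(h(s)^L)$ is stabilizing. ∎

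## IV. Limit of the RIR

### A. Main Result

For $0\le\rho<1$, define
$$
a_L(\rho):=\max_{x\in\mathbb R^m,\ |x|=1}\ \ \min_{\|D\|\le\rho}\ |M_L(D)x| .
$$
The order of the maximum and the minimum matters: the real gains $D$ are chosen after the signal $x$ is known. The quantity $a_L$ is submultiplicative under concatenation of layers. Kingman's theorem therefore gives a finite deterministic limit
$$
\kappa(\rho):=\lim_{L\to\infty}\frac1L\log a_L(\rho)=\inf_N\frac1N\,\mathbb E\log a_N(\rho)\qquad\text{almost surely}.
$$
For identical layers, $e^{\kappa(\rho)}$ is a feedback stabilization rate of the kind studied for switched systems in [8].

Note that $\kappa(0)=\gamma_1$. Multiplying every $I+D_k$ by $(1-\rho')/(1-\rho)$ shows that
$$
\kappa(\rho')\le\kappa(\rho)+\log\frac{1-\rho'}{1-\rho},\qquad 0\le\rho<\rho'<1 .\tag{3}
$$
So $\kappa$ decreases strictly to $-\infty$. For a gain $\eta>0$, put
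$$
r(\eta):=\inf\{\rho\in[0,1):\ \kappa(\rho)+\log\eta<0\}.
$$

**Theorem 1.** *Suppose Assumption 1 holds, and let $h_0$ be the supremum of $|h(s)|$ over real $s\ge0$. Almost surely,*
$$
r(h_0)\le\liminf_{L\to\infty}\rho_*(L)\le\limsup_{L\to\infty}\rho_*(L)\le r(\|h\|_\infty).\tag{4}
$$
*In particular, if $h$ is low-pass, meaning $|h(0)|=\|h\|_\infty$, then*
$$
\boxed{\ \lim_{L\to\infty}\rho_*(L)=\inf\{\rho\in[0,1):\ \kappa(\rho)+\log\|h\|_\infty<0\}.\ }\tag{5}
$$
*For comparison, whether or not $h$ is low-pass,*
$$
\lim_{L\to\infty}\rho_h(L)=\big(1-e^{-\gamma_1}/\|h\|_\infty\big)_+ .\tag{6}
$$

**Remark 1.** Every agent with a nonnegative impulse response is low-pass. This includes the gene model in [1], [2]. For that example $m=1$, and (5) gives approximately $0.467$. The values tabulated in [2] increase to $0.449$ at $n=15$.

### B. Domination and Steering

Following [5], call a compact set of invertible matrices *$j$-dominated* if there are $K$ and $\theta<1$ such that
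$$
\sigma_{j+1}(M)\le K\theta^N\sigma_j(M)
$$
for every $N$ and every product $M$ of $N$ of its elements. By convention, every set is $m$-dominated.

In case (C), let $\ell(\rho)$ be the smallest $j\ge1$ for which
$$
\mathcal B_\rho:=\{(I+D)B:\ B\in\mathcal B,\ D\text{ real diagonal},\ \|D\|\le\rho\}
$$
is $j$-dominated. In case (G), put $\ell(\rho):=m$.

**Lemma 3** (from [5]). *Let $\mathcal A\subset GL_m(\mathbb R)$ be compact and $j$-dominated, with $j<m$.*

*(a) There is a neighborhood of $\mathcal A$ in $GL_m(\mathbb C)$ such that every product $M$ of its elements satisfies $|\mu_{j+1}(M)|<|\mu_j(M)|$.*

*(b) There are $c>0$ and a unit vector $x\in\mathbb R^m$ such that every product $M$ of elements of $\mathcal A$ satisfies $|Mx|\ge c\,\sigma_j(M)$ and $|\mu_j(M)|\ge c\,\sigma_j(M)$.*

*Proof.* We use the following facts from [5, Theorem B and its proof]. Domination is equivalent to the existence of a strictly invariant multicone, so it persists in a neighborhood of $\mathcal A$. Moreover, each two-sided sequence in $\mathcal A$ carries an invariant splitting $\mathbb R^m=E\oplus F$ with $\dim E=j$. The angle between $E$ and $F$ is uniformly bounded below, $E$ depends only on the past, and forward products satisfy
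$$
\|M|_F\|\le K\min_{e\in E,\,|e|=1}|Me| .
$$

(a) Identify $\mathbb C^m$ with $\mathbb R^{2m}$. Then $\mathcal A$ is $2j$-dominated, and so is a neighborhood of it. Apply the singular value gap to the powers $M^q$ and use $\sigma_i(M^q)^{1/q}\to|\mu_i(M)|$.

(b) Let $e$ attain the minimum above. On the $(m-j+1)$-dimensional space $\mathbb Re\oplus F$, the norm of $M$ is at most $K|Me|$. Hence $\sigma_j(M)\le K|Me|$. Taking $x\in E$ for any fixed past proves the first inequality. For the periodic sequence that repeats the factors of $M$, the space $E$ is $M$-invariant. This proves the second. ∎

The next lemma is the main construction. One block of layers, whose length does not depend on $L$, controls the first $\ell-1$ coefficients in (1), whatever the rest of the ring may be.

**Lemma 4.** *Let $0\le\rho<\rho'<1$ and suppose $\ell:=\ell(\rho)\ge2$. There are $N$, $c>0$, and an open set $\mathcal U$ of words of length $N$ with $\Pr\{(B_1,\dots,B_N)\in\mathcal U\}>0$, such that the following hold for every $w\in\mathcal U$.*

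*(a) For every $x\in\mathbb R^m$ and every subspace $F$ of codimension $\ell-1$, there is $D$ with $\|D\|<\rho'$ and $M_w(D)x\in F$.*

*(b) For every $C\in GL_m(\mathbb R)$ there is $D(\tau)$, holomorphic near $|\tau|\le c$ and real for real $\tau$, such that $\|D(\tau)\|<\rho'$ and*
$$
p_j\big(CM_w(D(\tau))\big)=0\quad(1\le j\le\ell-2),\qquad p_{\ell-1}\big(CM_w(D(\tau))\big)=\tau\,\|\wedge^{\ell-1}C\| .
$$

*Proof.* See Appendix A. ∎

### C. Upper and Lower Bounds

Both bounds are expressed through
$$
\varsigma_L(\rho):=\min_{\|D\|\le\rho}\sigma_{\ell(\rho)}(M_L(D)).
$$

**Proposition 1.** *Let $0\le\rho<\rho'<1$. Almost surely there is a finite $K$ such that, for all large $L$:*

*(i) $\varsigma_L(\rho)\le Ka_L(\rho)$ and $a_L(\rho')\le K\varsigma_L(\rho)$;*

*(ii) if $K\|h\|_\infty^L\,\varsigma_L(\rho)<1$, then $\rho_*(L)<\rho'$.*

*Proof.* Put $\ell=\ell(\rho)$. The first inequality in (i) is obvious if $\ell=m$, and follows from Lemma 3(b) otherwise. Let $D^*$ attain $\varsigma_L(\rho)$. If $\ell=1$, then $\varsigma_L(\rho)=\|M_L(D^*)\|$, and the constant choice $D^*$ proves the remaining claims.

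Let $\ell\ge2$. Almost surely some block $w=(B_{k+1},\dots,B_{k+N})$ lies in the set $\mathcal U$ of Lemma 4. Fix such a $k$ and take $L>k+N$. Use no perturbation before this block, and use $D^*$ after it. The loop matrix is then $C'M_w(D)C''$, where $C''=B_k\cdots B_1$. The first $k+N$ layers are fixed and $\rho<1$, so
$$
\sigma_\ell(C')\le K\varsigma_L(\rho).
$$

For (i), let $F$ be spanned by the last $m-\ell+1$ right singular vectors of $C'$. Given a unit vector $x$, steer $C''x$ into $F$ by Lemma 4(a). Then $|C'M_w(D)C''x|\le K\sigma_\ell(C')$.

For (ii), put $C=C''C'$. The loop matrix is similar to $CM_w(D)$, and $\sigma_\ell(C)\le K\varsigma_L(\rho)$. Lemma 4(b) gives the two equalities in (2), with $\beta=\|\wedge^{\ell-1}C\|$. For $j\ge\ell$,
$$
|p_j(\tau)|\le K\|\wedge^jC\|\le K\beta\,\sigma_\ell(C)^{\,j-\ell+1}.
$$
The inequality in (2) therefore holds once $\|h\|_\infty^L\varsigma_L(\rho)$ is below a constant independent of $L$. Apply Lemma 2. ∎

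**Proposition 2.** *Let $0\le\rho<1$. The following holds almost surely. If some real $s_0>0$ satisfies*
$$
\liminf_{L\to\infty}|h(s_0)|\,\varsigma_L(\rho)^{1/L}>1,
$$
*then for all large $L$ no $\Delta$ with $\|\Delta\|_\infty\le\rho$ is stabilizing.*

*Proof.* Suppose such a $\Delta$ exists for infinitely many $L$. Each entry $\delta$ is real on the positive axis, and the Schwarz lemma for the half plane gives
$$
|\delta(s)-\delta(\Re s)|\le2\,\frac{|s-\Re s|}{|s+\Re s|}\le\frac{|\Im s|}{\Re s}.
$$
Put $\ell=\ell(\rho)$ and $S=\{s:|\Im s|<\varepsilon\,\Re s\}$.

If $\ell<m$, choose $\varepsilon$ so small that, for $s\in S$, every factor $(I+\Delta_k(s))B_k$ lies in the neighborhood of $\mathcal B_\rho$ given by Lemma 3(a). This choice is independent of $L$ and $\Delta$. Throughout $S$, the $\ell$ leading eigenvalues of $M_L(\Delta(s))$ are then separated in modulus from the others. Their spectral projection is holomorphic, and hence so is
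$$
f_L(s):=\prod_{i=1}^{\ell}\Big(1-h(s)^L\mu_i\big(M_L(\Delta(s))\big)\Big).
$$
If $\ell=m$, then $f_L=\chi$ and any $\varepsilon>0$ will do. In both cases $f_L$ has no zero in $S$, because $\chi$ has none.

Since $\Delta(s_0)$ is real, Lemma 3(b) gives $|\mu_\ell(M_L(\Delta(s_0)))|\ge c\,\varsigma_L(\rho)$. For $\ell=m$, use $|\mu_m|\ge\sigma_m$ instead. This contradicts Lemma 1 at $s_0$. ∎

*Proof of Theorem 1.* We apply the propositions to rational $\rho,\rho'$ only, so that all statements hold on one event of probability one.

Let $r(\|h\|_\infty)<\rho<\rho'<1$. Then $\|h\|_\infty^La_L(\rho)\to0$. Proposition 1 gives $\rho_*(L)<\rho'$ for large $L$.

Let $0\le\rho<\rho'<r(h_0)$. Since $\kappa$ is strictly decreasing, $\kappa(\rho')+\log h_0>0$. Choose a real $s_0>0$ with $\kappa(\rho')+\log|h(s_0)|>0$. The second inequality in Proposition 1(i) verifies the hypothesis of Proposition 2. Hence $\rho_*(L)\ge\rho$ for large $L$. This proves (4) and (5).

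For (6), we use the law of large numbers of [12]. It states that $L^{-1}\log|\mu_1(M_L(0))|\to\gamma_1$ almost surely if $\log\|B_1\|$ and $\log\|B_1^{-1}\|$ have finite second moments, which is the case here. The constant $\delta=-\rho$ therefore stabilizes for large $L$ if $(1-\rho)e^{\gamma_1}\|h\|_\infty<1$.

Conversely, for $\Delta=\delta I$ the function $\chi$ has the factor $1-h^L(1+\delta)^L\mu_1(M_L(0))$. Suppose some $\delta$ with $\|\delta\|_\infty\le\rho<1$ stabilizes for each of infinitely many $L$. Lemma 1 on the ORHP then gives $(1-\rho)e^{\gamma_1}\|h\|_\infty\le1$. ∎

## V. Explicit Cases

### A. Nonnegative and Symmetric Layers

**Proposition 3.** *Suppose (C) holds and $h$ is low-pass.*

*(a) If all matrices in $\mathcal B$ are entrywise nonnegative, then $\rho_*(L)$ and $\rho_h(L)$ have the same limit (6).*

*(b) Let every layer equal*
$$
B=\begin{bmatrix}b_1&b_0\\ b_0&-b_2\end{bmatrix},\qquad b_0>0,\quad b_1\ge b_2>0,
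$$
*with eigenvalues $\lambda_1>0>\lambda_2$. Put*
$$
\rho_0:=\frac{b_1-b_2}{b_1+b_2},\qquad r_i:=\Big(1-\frac1{|\lambda_i|\,\|h\|_\infty}\Big)_+ .
$$
*Then $\rho_h(L)\to r_1$ and $\rho_*(L)\to\min\{r_1,\max\{r_2,\rho_0\}\}$.*

*Proof.* (a) For the all-ones vector $\mathbf 1$, we have $M_L(D)\mathbf 1\ge(1-\rho)^LM_L(0)\mathbf 1$ entrywise, and $|M_L(0)\mathbf 1|\ge\|M_L(0)\|$. Together with (3), this gives $\kappa(\rho)=\gamma_1+\log(1-\rho)$.

(b) Let $\rho\le\rho_0$ and consider the cone $0\le x_2\le(b_0/b_2)x_1$. For $x$ in this cone, $Bx$ is nonnegative and has slope at most $b_0/b_1$. Since $(1+\rho)/(1-\rho)\le b_1/b_2$, the cone is invariant under $\mathcal B_\rho$. The eigenvector $v$ for $\lambda_1$ can be taken positive, and on the cone
$$
v^{\mathsf T}(I+D)Bx\ge(1-\rho)\lambda_1\,v^{\mathsf T}x .
$$
Together with (3), this gives $\kappa(\rho)=\log((1-\rho)\lambda_1)$.

For $\rho\ge\rho_0$, the set $\mathcal B_\rho$ contains $\operatorname{diag}(1-\rho_0,1+\rho_0)B$. This matrix has trace zero, so its square is a multiple of $I$. Hence $\ell(\rho)=2$ and $\varsigma_L(\rho)=((1-\rho)|\lambda_2|)^L$. Proposition 1(i) gives $\kappa(\rho)=\log((1-\rho)|\lambda_2|)$ for $\rho>\rho_0$. Substitute in (5) and (6). ∎

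The matrix $A$ in (b) is normal, so it belongs to the class considered in [1, Theorem 1]. For example, $b_1=5$, $b_0=b_2=3$ and $h=1/(s+3)$ give $\rho_h(L)\to1/2$ and $\rho_*(L)\to1/4$.

### B. Gaussian Layers

In case (G), Newman's formula [13] gives
$$
\gamma_j=\tfrac12\Big[\log\tfrac2m+\psi\big(\tfrac{m-j+1}2\big)\Big],
$$
where $\psi$ is the digamma function. The exponents are distinct. Let $\bar\gamma$ be their mean. As $m\to\infty$, we have $e^{-\gamma_1}\to1$ and $e^{-\bar\gamma}\to\sqrt e$. For every $m$,
$$
e^{-\gamma_m}=\sqrt{2e^{\gamma_E}m}\approx1.887\sqrt m,
$$
where $\gamma_E$ is Euler's constant.

**Theorem 2.** *Suppose Assumption 1 holds with (G). The agent need not be low-pass.*

*(a) Almost surely,*
$$
\rho_h(L)\to\big(1-e^{-\gamma_1}/\|h\|_\infty\big)_+,\qquad \rho_c(L)\to\big(1-e^{-\bar\gamma}/\|h\|_\infty\big)_+ .
$$

*(b) Almost surely, $\rho_*(L)\to0$ if $\|h\|_\infty\le e^{-\gamma_m}$, and $\liminf\rho_*(L)>0$ otherwise.*

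*(c) Let $\|h\|_\infty<e^{-\gamma_m}$ and $0<\alpha<1/2$. With probability tending to one, the network is stabilized by some $\Delta$ with at most $m-1$ nonzero entries and $\|\Delta\|_\infty<L^{-\alpha}$.*

*Proof.* (a) The first limit is (6). For constant $D$ with $\|D\|\le\rho<1$,
$$
|\mu_1(M_L(D))|\ge|\det M_L(D)|^{1/m}\ge(1-\rho)^Le^{L(\bar\gamma+o(1))}.
$$
Lemma 1, applied on the ORHP to the factor $1-h^L\mu_1$, gives the lower bound on $\rho_c$.

For the upper bound, take $\rho'>\rho$. Use Lemma 4(b) with $\tau=0$ on one fixed block, and $D_k=-\rho I$ elsewhere. Then $\chi=1+(-h^L)^m\det M_L(D)$. For large $L$ this has no CRHP zero if $(1-\rho)e^{\bar\gamma}\|h\|_\infty<1$.

(b) The first assertion follows from Proposition 1(ii), since $\varsigma_L(\rho)\le(1-\rho)^L\sigma_m(M_L(0))$.

For the second, choose $s_0$ in the ORHP with $\gamma_m+\log|h(s_0)|>0$. For some $N$, the inequality
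$$
\frac1N\,\mathbb E\log\min_{D\text{ complex},\ \|D\|\le\rho}\sigma_m(M_N(D))+\log|h(s_0)|>0
$$
holds at $\rho=0$. By dominated convergence it also holds for some $\rho>0$. Now $\sigma_m$ is supermultiplicative and $|\mu_m|\ge\sigma_m$. By the law of large numbers, $|h(s_0)|^L|\mu_m(M_L(\Delta(s_0)))|$ therefore grows exponentially, uniformly over $\|\Delta\|_\infty\le\rho$. Lemma 1 with $f_L=\chi$ excludes stability for large $L$.

(c) The estimates below hold with probability tending to one. Fix $\alpha<\alpha'<1/2$. Divide the ring into $N=\lceil L^{\alpha'}\rceil$ segments whose lengths are within one of $q:=L/N$. Then $N=o(q)$.

By orthogonal invariance, the nominal segment products can be written $S_a=U_a\Lambda_aV_a^{\mathsf T}$. Here $\Lambda_a$ contains the ordered singular values, $U_a$ and $V_a$ are Haar orthogonal, and all these factors are independent.

For each coordinate $j$-vector $\xi$, the variable $\log|\wedge^jS_a\,\xi|$ is a sum of i.i.d. terms with mean $\gamma_1+\dots+\gamma_j$ and finite variance. Chebyshev's inequality and $N=o(q)$ give $\log\sigma_j(S_a)=q(\gamma_j+o(1))$ for all $a$ and $j$ simultaneously. Hence
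$$
\wedge^j\Lambda_a=\|\wedge^jS_a\|\,\big(\Pi_j+O(e^{-cq})\big),\tag{7}
$$
where $\Pi_j$ is the orthogonal projection onto $e_1\wedge\dots\wedge e_j$.

Perturb the first agent in the last layer of segment $a$ by $d_a$. The loop matrix is similar to $J_N\Lambda_N\cdots J_1\Lambda_1$, where
$$
J_a=O_a(I+d_au_au_a^{\mathsf T}),\qquad O_a=V_{a+1}^{\mathsf T}U_a,\qquad u_a=U_a^{\mathsf T}e_1,\qquad V_{N+1}=V_1 .
$$
The pairs $(O_a,u_a)$ are i.i.d. and uniform on $O(m)\times S^{m-1}$. Let $\phi_j$ denote the leading principal minor of order $j$. Since the perturbation has rank one, $\phi_j(J_a)=\phi_j(O_a)(1+d_a\pi_{aj})$ for some real $\pi_{aj}$.

Fix $j<m$. Consider the point where $O$ is the transposition $(j,j+1)$ and $u=(e_j+e_{j+1})/\sqrt2$. There $\phi_j(J)=d/2$ and $\phi_i(O)=\pm1$ for $i\ne j$. Also, $\phi_j$ has a simple zero there as a function on $O(m)$. Consequently the event
$$
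|\pi_{aj}|>2L^\alpha,\qquad|\pi_{ai}|\le K\quad(i\ne j)
$$
has probability at least $cL^{-\alpha}$. Since $NL^{-\alpha}\to\infty$, it occurs for some $a=a(j)$. These indices are distinct for different $j$.

Set $d_{a(j)}=(z_j-1)/\pi_{a(j)j}$ with complex $|z_j|\le1$, and set all other $d_a$ to zero. Then $|d_a|<L^{-\alpha}$ for all $a$. By (7),
$$
p_j=\Big(\prod_a\|\wedge^jS_a\|\Big)\Big(\prod_a\phi_j(J_a)+O(Ne^{-cq})\Big).
$$
The function $\log|\phi_j|$ is integrable on $O(m)$, so $\prod_a|\phi_j(O_a)|\ge e^{-KN}$. With $\beta_j:=\prod_a\|\wedge^jS_a\|\phi_j(O_a)$, we obtain
$$
p_j/\beta_j=z_j+o(1),\qquad j<m,
$$
uniformly on the unit polydisc.

By Cauchy's estimates and the contraction principle, the map $z\mapsto(p_j/\beta_j)_{j<m}$ has a holomorphic inverse near the closed polydisc of radius $1/4$, and this inverse is real at real points. Evaluate it at $(0,\dots,0,\tau)$. Finally,
$$
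\|h\|_\infty^L\,|p_m|/|\beta_{m-1}|=\exp\big(L(\log\|h\|_\infty+\gamma_m+o(1))\big)\to0 .
$$
Lemma 2 with $\ell=m$ completes the proof. ∎

**Remark 2.** For $e^{-\gamma_1}<\|h\|_\infty\le e^{-\gamma_m}$, a long Gaussian ring is unstable and has a positive homogeneous margin, yet its RIR tends to zero. At the upper end of this range the limiting homogeneous margin is $1-O(m^{-1/2})$. The stabilizing perturbations we construct are finely tuned to the network. We make no claim about randomly chosen perturbations.

## VI. Conclusion

For layered rings satisfying Assumption 1 with low-pass agents, the limit of the RIR equals the threshold for attenuating every signal by real gain changes. The deciding quantity is the smallest achievable growth rate of the $\ell$th singular value, where $\ell$ is the first index of domination. Nonnegative layers behave like the ordinary cycle, whereas for Gaussian layers the weakest direction decides.

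For agents that are not low-pass, we have obtained the bounds (4) and the Gaussian threshold, but not the general limit. Weighted uncertainty and the rate of convergence in Theorem 1 are not treated here.

## Appendix

### A. Proof of Lemma 4

In case (G), replace $\mathcal B$ by a single orthogonal matrix with no zero entries. Then $\mathcal B_\rho$ is not $j$-dominated for any $j<m$. In both cases, therefore, $\mathcal B_\rho$ is not $j$-dominated for $j<\ell$, and every neighborhood of a word over $\mathcal B$ has positive probability. The use of an interior element with simple spectrum below is a standard device in the theory of control sets [9], [10].

*Step 1: an open semigroup.* For a word $w$ over $\mathcal B$, let $\mathcal R_w$ be the set of values $M_w(D)$ at points $\|D\|<\rho'$ where the differential of $M_w$ is onto. Each $\mathcal R_w$ is open. Their union $\mathcal R$ is nonempty by Lemma 5 below. It is closed under multiplication, on either side, by any $M_{w'}(D')$ with $w'$ a word over $\mathcal B$ and $\|D'\|<\rho'$.

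Choose an element of $\mathcal R$ with distinct eigenvalues whose arguments are rational multiples of $\pi$. Some power of it is diagonalizable over $\mathbb R$. Perturbing this power gives a word $w_0$ and a matrix $g\in\mathcal R_{w_0}$ with real eigenvalues satisfying
$$
|\lambda_1|>\dots>|\lambda_m|>0 .
$$
In Steps 2–4, coordinates, matrix units and the leading principal minors $\phi_j$ refer to the eigenbasis $v_1,\dots,v_m$ of $g$. We put $\phi_0=1$.

*Step 2: one vanishing minor at a time.* Let $j<\ell$. By Lemma 6 below, $\phi_j(M_w(D))=0$ for some $w$ and $\|D\|<\rho'$. Multiplying by $g$ gives a word $w_j$ and a matrix $X_j\in\mathcal R_{w_j}$ with $\phi_j(X_j)=0$.

Factor the leading $j\times j$ block of $X_j$ as a $j\times(j-1)$ matrix times a $(j-1)\times j$ matrix. Each $\phi_i$ with $i\ne j$ is a polynomial in these two factors and the remaining entries. This polynomial is nonzero at the transposition $(j,j+1)$. After a small change we may thus assume
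$$
\phi_j(X_j)=0,\qquad\phi_i(X_j)\ne0\quad(i\ne j).\tag{8}
$$

For each $q\ge1$, concatenation gives a word $\omega_q$ such that $\mathcal R_{\omega_q}$ contains all the products
$$
X=P\,g^qX'_{\ell-1}\,g^q\cdots g^qX'_1\,g^q\,Q,\qquad P,Q\in\mathcal R_{w_0},\quad X_j'\in\mathcal R_{w_j}.\tag{9}
$$
Consider two compact families of real polynomial maps into $\mathbb R^{\ell-1}$:
$$
\Phi(X)=YXx,\qquad|x|=1,\quad YY^{\mathsf T}=I_{\ell-1},\tag{10}
$$
$$
\Phi(X)=\big(\operatorname{tr}(C_j\wedge^jX)\big)_{1\le j<\ell},\qquad C_j\in\operatorname{End}(\wedge^j\mathbb R^m),\quad\|C_j\|=1 .\tag{11}
$$
We claim that, for large $q$, each such $\Phi$ has a zero in $\mathcal R_{\omega_q}$ at which its differential is onto. By compactness, it suffices to prove this for all large $q$, uniformly in a neighborhood of a given $\Phi$.

*Step 3: the family (10).* These maps are linear and onto, so only a zero is needed. By (8), for $j<\ell$ there is $y_j\in\operatorname{span}(v_1,\dots,v_j)$ such that
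$$
x_{j+1}:=X_jy_j\in\operatorname{span}(v_{j+1},\dots,v_m),\qquad y_j\neq0 .
$$
The $j$th coordinate of $y_j$ is nonzero because $\phi_{j-1}(X_j)\ne0$. The $(j+1)$th coordinate of $x_{j+1}$ is nonzero because $\phi_{j+1}(X_j)\ne0$.

Choose $Q\in\mathcal R_{w_0}$ so that $x_1:=Qx$ has a nonzero first coordinate. Choose $P\in\mathcal R_{w_0}$ so that $YP$ is invertible on $\operatorname{span}(v_1,\dots,v_{\ell-1})$. There is then $y_\ell\in v_\ell+\operatorname{span}(v_1,\dots,v_{\ell-1})$ with $YPy_\ell=0$.

For $j\le\ell$, let $a$ and $b$ be the $j$th coordinates of $x_j$ and $y_j$, and put
$$
x_j^{(q)}:=x_j+\frac ab\,\lambda_j^q\,g^{-q}(y_j-bv_j),\qquad y_j^{(q)}:=\frac ba\,\lambda_j^{-q}g^qx_j^{(q)} .
$$
Then $x_j^{(q)}\to x_j$ and $y_j^{(q)}\to y_j$. For large $q$ and $(x',Y')$ near $(x,Y)$, small corrections of $Q$, $X_j$ and $P$ achieve
$$
Q'x'=x_1^{(q)},\qquad X_j'y_j^{(q)}=x_{j+1}^{(q)},\qquad Y'P'y_\ell^{(q)}=0 .
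$$
The corrected matrices stay in their open sets, and the product (9) satisfies $Y'Xx'=0$.

*Step 4: the family (11).* As $q\to\infty$, the matrix $(\lambda_1\cdots\lambda_j)^{-q}\wedge^jg^q$ tends to a rank-one projection $\Pi_j$. It satisfies $\Pi_j(\wedge^jZ)\Pi_j=\phi_j(Z)\Pi_j$ for every matrix $Z$. Take $X_i'=X_i+z_iE_{ii}$ in (9). Then
$$
\frac{\operatorname{tr}(C_j\wedge^jX)}{(\lambda_1\cdots\lambda_j)^{\ell q}}\ \longrightarrow\ \operatorname{tr}\big(C_j(\wedge^jP)\Pi_j(\wedge^jQ)\big)\prod_{i<\ell}\phi_j(X_i+z_iE_{ii}).\tag{12}
$$
The convergence holds with derivatives in $z$, uniformly for bounded $z$ and $C_j$.

Because $\wedge^j$ is an irreducible representation, the trace on the right is a nonzero polynomial in $(P,Q)$. Choose $P,Q\in\mathcal R_{w_0}$ so that it is nonzero for all $j<\ell$. Now $\phi_j(X_j+z_jE_{jj})=z_j\phi_{j-1}(X_j)$. By (8), the limit map in (12) vanishes at $z=0$ and has an invertible diagonal Jacobian there. This regular real zero persists for all large $q$ and all nearby $(C_j)$. The claim is proved.

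*Step 5: conclusion.* Fix a large $q$ and put $\omega=\omega_q$. For each $\Phi$ in (10) or (11), the map $D\mapsto\Phi(M_\omega(D))$ has a real zero with $\|D\|<\rho'$ and a surjective differential. Freeze all but $\ell-1$ suitable entries of $D$. The implicit function theorem then solves
$$
\Phi'(M_w(D))=(0,\dots,0,\tau)
$$
for $\Phi'$ near $\Phi$, $w$ near $\omega$, and small complex $\tau$. The solution is holomorphic in $\tau$, real for real $\tau$, and of norm below $\rho'$.

A finite subcover gives one neighborhood $\mathcal U$ of $\omega$ and one radius $c$ that work for all $\Phi$. Part (a) is (10) with $\tau=0$ and $\ker Y=F$. Part (b) is (11) with $C_j=\wedge^jC/\|\wedge^jC\|$. ∎

### B. Technical Results

**Lemma 5.** *Let $w$ be a word of $m^2$ invertible, fully indecomposable matrices. Then the differential of $D\mapsto M_w(D)$ is onto $\mathbb R^{m\times m}$ on a dense set of real $D$.*

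*Proof.* Let $\mathbb T$ be the group of invertible complex diagonal matrices. Let $Z_k$ be the Zariski closure of $\mathbb TB_k\cdots\mathbb TB_1$ in $\mathbb C^{m\times m}$. It is irreducible, and $B_{k+1}Z_k\subseteq Z_{k+1}$.

Suppose $\dim Z_{k+1}=\dim Z_k$. Then $B_{k+1}Z_k=Z_{k+1}$. The stabilizer of $Z_k$ under left multiplication therefore contains both $\mathbb T$ and $B_{k+1}^{-1}\mathbb TB_{k+1}$. Its Lie algebra $\mathfrak g$ contains the diagonal matrices, and hence is spanned by matrix units.

If some $E_{ab}\notin\mathfrak g$, then $V=\operatorname{span}\{e_i:E_{ib}\in\mathfrak g\}$ is a proper nonzero $\mathfrak g$-invariant coordinate subspace. It follows that $B_{k+1}V$ is invariant under all diagonal matrices, so it is also a coordinate subspace. This contradicts full indecomposability. Thus the stabilizer is $GL_m(\mathbb C)$, and $Z_k=\mathbb C^{m\times m}$.

The dimensions therefore increase strictly until they reach $m^2$, which happens by $k=m^2$. Some maximal minor of the differential is thus a nonzero polynomial in $D$. ∎

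**Lemma 6.** *Let $\mathcal B$ be a compact set of invertible, fully indecomposable matrices, and let $0\le\rho<\rho'<1$. Suppose $\mathcal B_\rho$ is not $j$-dominated. Then for all nonzero $\xi,\zeta\in\wedge^j\mathbb R^m$ there are a word $w$ over $\mathcal B$ and $\|D\|<\rho'$ such that $\langle\zeta,\wedge^jM_w(D)\,\xi\rangle=0$.*

*Proof.* Suppose not. We derive domination by a version of Birkhoff's cone contraction [11]. Normalize $|\xi|=1$ and fix $\rho<\rho''<\rho'$. Take any words $w_1,w_2,\dots$ of length $m^2$ over $\mathcal B$, and put $T_q(D):=\wedge^jM_{w_q}(D)$.

Let $\mathcal K_0=\mathbb R_+\xi$. Let $\mathcal K_q$ be the closed convex cone generated by the sets $T_q(D)\mathcal K_{q-1}$ with $\|D\|\le\rho''$. The cube of perturbations is connected, so our supposition puts $\zeta$ or $-\zeta$ in the dual cone $\mathcal K_q^*$. In particular, $\mathcal K_q^*\ne\{0\}$.

For $u\in\mathcal K_{q-1}$ and $v\in\mathcal K_q^*$, the function $D\mapsto\langle v,T_q(D)u\rangle$ is nonnegative on the cube $\|D\|\le\rho''$. It is also affine in each entry of $D$ separately. On the smaller cube $\|D\|\le\rho$, its value is therefore a convex combination of its values at the vertices of the larger cube, with all weights bounded below.

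The largest of these vertex values is at least a constant times $|u||v|$. Indeed, for nonzero $u,v$ the function does not vanish identically, by Lemma 5 and the irreducibility of $\wedge^j$. Compactness of the sets of words and unit vectors makes the constant uniform. Hence
$$
\langle v,T_q(D)u\rangle\ge c\,|u|\,|v|,\qquad\|D\|\le\rho .\tag{13}
$$

Now fix a perturbation of norm at most $\rho$ for each word. Write $T_q$ for the resulting matrices, and choose a uniform bound $K>c$ on their norms. Put $P_q=T_q\cdots T_1$ and $\xi_q=P_q\xi$.

For a unit vector $z$, let $\alpha_q$ and $\beta_q$ be the minimum and maximum of $\langle v,P_qz\rangle/\langle v,\xi_q\rangle$ over unit vectors $v\in\mathcal K_q^*$. By (13), the denominators are positive and $\beta_1-\alpha_1\le2K/c$. The vectors
$$
u_q=P_qz-\alpha_q\xi_q,\qquad u_q'=\beta_q\xi_q-P_qz
$$
lie in $\mathcal K_q$. Applying (13) to each of them at step $q+1$ gives
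$$
0\le\beta_{q+1}-\alpha_{q+1}\le\beta_q-\alpha_q-\frac cK\,\frac{|u_q|+|u_q'|}{|\xi_q|}.\tag{14}
$$
Since $u_q+u_q'=(\beta_q-\alpha_q)\xi_q$, the difference $\beta_q-\alpha_q$ contracts at each step by the factor $\theta:=1-c/K$. Inequality (14) also gives $|u_q|\le(K/c)(\beta_q-\alpha_q)|\xi_q|$.

Thus $P_q$ maps the unit ball to within $O(\theta^q)\|P_q\|$ of the line $\mathbb R\xi_q$. It follows that $\sigma_2(P_q)/\sigma_1(P_q)=O(\theta^q)$, uniformly in all the choices made. This ratio equals $\sigma_{j+1}/\sigma_j$ of the underlying product of $qm^2$ elements of $\mathcal B_\rho$. Fewer than $m^2$ additional factors change it by a bounded factor. So $\mathcal B_\rho$ is $j$-dominated, a contradiction. ∎

## References

[1] S. Hara, Y. Hori, T. Iwasaki, C.-Y. Kao, and S. Z. Khong, "Robust instability radius for networked dynamical systems: Upper and lower bounds," arXiv:2608.18561, 2026.

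[2] S. Hara, Y. Hori, T. Iwasaki, C.-Y. Kao, and S. Z. Khong, "Exact robust instability analysis for networked dynamical systems with biological application," arXiv:2608.18553, 2026.

[3] S. Hara, C.-Y. Kao, S. Z. Khong, T. Iwasaki, and Y. Hori, "Exact instability margin analysis and minimum-norm strong stabilization: Phase change rate maximization," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[4] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.

[5] J. Bochi and N. Gourmelon, "Some characterizations of domination," *Math. Z.*, vol. 263, 2009; arXiv:0808.3811.

[6] J. Bochi and C. Bonatti, "Perturbation of the Lyapunov spectra of periodic orbits," *Proc. London Math. Soc.*, vol. 105, 2012; arXiv:1004.5029.

[7] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," *Proc. London Math. Soc.*, vol. 110, 2015; arXiv:1309.0319.

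[8] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM J. Control Optim.*, vol. 55, 2017.

[9] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, 1995.

[10] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[11] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[12] R. Aoun and C. Sert, "Law of large numbers for the spectral radius of random matrix products," *Amer. J. Math.*, vol. 143, 2021.

[13] C. M. Newman, "The distribution of Lyapunov exponents: Exact results for random matrices," *Commun. Math. Phys.*, vol. 103, 1986.

[14] A. N. Montanari, P. Zanin, and A. E. Motter, "Disorder-promoted stability," arXiv:2609.25226, 2026.
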